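\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\HR}{\Pi^{\mathrm{HR}}}

\title{A Short Proof of the Saddle Point Theorem for\\
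Distributionally Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributionally robust Markov Decision Process (MDP), a strategy is
judged by its expected total reward under the least favorable distribution of
the rewards and transition probabilities. For ambiguity sets that combine
moment and statistical distance information, Chen, Yu and Haskell showed that
backward induction yields an optimal strategy, that this strategy is part of a
saddle point, and that each step of the induction is a classical robust
optimization problem. We give a short proof of these results. The saddle point
theorem follows from one separation of two convex sets in Euclidean space and
one recursion along histories. It needs no topology on measures, no minimax
theorem and no result on robust MDPs. The same separation shows that the robust
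optimization problem has the correct value, and the same recursion settles both
infinite horizon models.
\end{abstract}

\section{Introduction}

The rewards and transition probabilities of a Markov Decision Process (MDP,
see \cite{Puterman}) are seldom known exactly. Robust MDPs
\cite{Iyengar,NilimElGhaoui,WKR} guard against the worst parameters in a given
set. Distributionally robust MDPs, introduced by Xu and Mannor \cite{XuMannor}
and extended by Yu and Xu \cite{YuXu}, regard the parameters as random and
guard against the worst distribution in a given ambiguity set.

Chen, Yu and Haskell \cite{CYH} treat the ambiguity sets of \cite{CSX}, whose
format covers generalized moments, $\phi$-divergences, the Wasserstein distance
and mixtures. Their main theorem \cite[Theorem~3.4]{CYH} says that every
strategy obtained by backward induction is optimal among history dependent
randomized strategies and is part of a saddle point. As in
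\cite{XuMannor,YuXu}, the proof is a reduction. A lemma of \cite{XuMannor}
replaces the parameters by their means, weak compactness of the ambiguity set
shows that the means form a compact set, and the saddle point is then quoted
from the theory of robust MDPs. A second, independent argument turns each step
of the induction into a robust optimization problem \cite[Theorem~3.5]{CYH}. It
dualizes a family of moment problems, exchanges a supremum with an infimum, and
quotes \cite{CSX} to close the two resulting gaps.

The theory on which this reduction rests has since been streamlined; see
\cite{LiShapiro,WSBZ,GSW} and the lecture notes \cite{GrandClement}. The
shortest route we know applies a minimax theorem, such as Sion's \cite{Sion},
to each one-stage game and propagates the result by dynamic programming (see,
e.g., \cite{WSBZ,ShapiroLi}). For the model of \cite{CYH}, that route still
needs a compactness argument for the adversary's choices, then the minimax
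theorem, and then a separate duality theorem for the reformulation. We observe
that one elementary argument does all three jobs. Our contributions are the
following.
\begin{enumerate}
\item We prove the main theorem of \cite{CYH} by separating two convex sets in
the joint space of payoffs and moments (Lemma~\ref{lem:sep}) and reading off
signs in one identity, \eqref{eq:recursion}. The only tools are textbook facts
about convexity in Euclidean space.
\item The normal vector of the separating hyperplane consists of a randomized
action and the multipliers of the robust optimization problem. That problem
therefore has the correct value, with no further duality argument. Slater's
condition, assumed in \cite{CYH}, is needed only to show that optimal
multipliers exist.
\item The same identity proves both infinite horizon theorems
\cite[Theorems~4.4 and~4.5]{CYH} at once, without truncating the horizon.
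\end{enumerate}

The ingredients are classical, and we claim only the way they are combined.
Separating a set of payoff vectors from a shifted orthant is the geometric
proof of the minimax theorem \cite{vNM,BlackwellGirshick}. Separation in a
space of moments is the standard route to duality for moment problems
\cite{Isii}. See \cite{Shapiro} for the absence of a duality gap under compact
support, and \cite{KSW,ZJDS} for dual bounds of the form \eqref{eq:ell}.
Checking a Bellman solution against arbitrary opponents goes back to Shapley
\cite{Shapley}, and our use of independence in \eqref{eq:recursion} is the idea
behind \cite[Lemma~3.2]{XuMannor}.

Section~\ref{sec:prelim} describes the model. Sections~\ref{sec:finite}
and~\ref{sec:infinite} treat finite and infinite horizons, and
Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notations.}
Vectors are bold and are compared componentwise. The all-ones vector is
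$\bm e$, the $n$th unit vector is $\bm e_n$, and $[N]=\{1,\dots,N\}$. We write
$\cP(\cX)$ for the Borel probability distributions on $\cX$, viewed as vectors
when $\cX$ is finite. A tilde marks a random quantity.

\section{Preliminaries}\label{sec:prelim}

We recall the model of \cite{CYH} and then write its ambiguity sets as a single
moment condition.

\subsection{Classical Markov Decision Processes}

An MDP has a finite state space $\cS$, nonempty finite action sets $\cA_s$, a
horizon $T$ and a discount factor $\gamma\in(0,1]$, with $\gamma<1$ if
$T=\infty$. The parameter of state $s$ is $\bm x_s=(\bm p_s,\bm r_s)$, which
lists the transition probabilities $p(s'|s,a)$ and the rewards $r(s,a)$ for
$a\in\cA_s$. A history is a sequence $h=(s_1,a_1,\dots,s_t)$, and $has'$ is its
extension by an action $a$ and a state $s'$. A strategy $\bm\pi\in\HR$ assigns
a randomized action $\bm\pi_h\in\cP(\cA_{s_t})$ to every such history. For
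fixed parameters $\bm x=(\bm x_s)_{s\in\cS}$, we let $u(\bm\pi,\bm x,s_1)$ be
the expectation of $\sum_{t=1}^T\gamma^{t-1}r(s_t,a_t)$ when $\bm\pi$ is played
from $s_1$.

\subsection{Distributionally Robust Markov Decision Processes}

Now let $\tilde{\bm x}_s$ be random, and accompanied by a random scenario
$\tilde n_s\in[N]$. The lifted ambiguity set $\cG_s$ consists of the
distributions $\PP$ of $(\tilde{\bm x}_s,\tilde n_s)$ such that
\begin{equation}\label{eq:format}
\begin{aligned}
&\PP[\tilde n_s=n]=\omega_n,
&&\PP[\tilde{\bm x}_s\in\cD_n\mid\tilde n_s=n]=1
&&\forall n\in[N],\\
&\E_\PP[\tilde{\bm x}_s\mid\tilde n_s\in\cN_j]=\bm\mu_j,
&&\E_\PP[\bm g_{j\tilde n_s}(\tilde{\bm x}_s)\mid\tilde n_s\in\cN_j]\le\bm\nu_j
&&\forall j\in[J]
\end{aligned}
\end{equation}
for some $\bm\omega\in\cW$ and some $(\bm\mu_j,\bm\nu_j)\in\cU_j$, $j\in[J]$.
All the data may depend on $s$. The sets $\cN_j\subseteq[N]$ are nonempty, and
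$\cJ_n\triangleq\{j\mid n\in\cN_j\}$. The sets $\cD_n$, $\cU_j$ and $\cW$ are
compact and convex. The points of $\cD_n$ are valid parameters, and those of
$\cW$ are strictly positive probability vectors. The components of $\bm g_{jn}$
are finite convex functions on the whole space, hence continuous. We assume
$\cG_s\ne\emptyset$.

Parameters of different states are independent. The ambiguity set of the MDP
and the performance of a strategy are thus
\[
\cG_\cS\triangleq\Big\{\bigotimes_{s\in\cS}\PP_s \Bigm| \PP_s\in\cG_s\
\forall s\in\cS\Big\},\qquad
w(\bm\pi,\PP,s_1)\triangleq\E_\PP[u(\bm\pi,\tilde{\bm x},s_1)].
\]

\begin{remark}
Convexity and compactness of $\cW$ are not listed in \cite{CYH}, but the proof
there takes $\cG_s$ to be convex and weakly compact. In that case the laws of
$\tilde n_s$ under $\cG_s$ form a compact convex set, which can replace $\cW$
without changing $\cG_s$. So we lose no generality. Neither property can simply
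be dropped. Consider a single decision between two actions, where scenario
$n\in\{1,2\}$ has reward vector $\bm e_n$. If $\omega_1$ ranges over
$\{\frac14,\frac34\}$ or over $(\frac12,\frac34]$, then the max-min value is
$\frac12$, while the best reply to each distribution earns more. Hence there is
no saddle point.
\end{remark}

\subsection{Moment Form of the Lifted Ambiguity Set}

Put $\bar\omega_j\triangleq\sum_{n\in\cN_j}\omega_n$. On the compact set
$\cX\triangleq\{(\bm x,n)\mid n\in[N],\ \bm x\in\cD_n\}$, define the continuous
map
\[
\bm f(\bm x,n)\triangleq\Big(\bm e_n,\
\big(\mathbf 1_{n\in\cN_j}\,\bm x\big)_{j\in[J]},\
\big(\mathbf 1_{n\in\cN_j}\,\bm g_{jn}(\bm x)\big)_{j\in[J]}\Big),
\]
where the blocks with $n\notin\cN_j$ are zero. Let
\begin{align*}
\cV&\triangleq\{(\bm\omega,\bm\mu,\bm\nu)\mid\bm\omega\in\cW,\
(\bm\mu_j,\bm\nu_j)\in\bar\omega_j\,\cU_j\ \forall j\in[J]\},\\
\cC&\triangleq\{(\bm\omega,\bm\mu,\bm\nu')\mid\bm\nu'\le\bm\nu
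\text{ for some }(\bm\omega,\bm\mu,\bm\nu)\in\cV\}.
\end{align*}
The set $\cV$ is compact, being a continuous image of $\cW\times\prod_j\cU_j$.
It is convex because $b\,\cU_j+b'\cU_j=(b+b')\cU_j$ for $b,b'\ge0$. Hence
$\cC$, the sum of $\cV$ and a closed convex cone, is closed and convex.
Multiplying the second line of \eqref{eq:format} by $\bar\omega_j$ gives
\begin{equation}\label{eq:moment}
\cG_s=\{\PP\in\cP(\cX)\mid\E_\PP[\bm f]\in\cC\}.
\end{equation}

\section{Finite Horizon Case}\label{sec:finite}

Let $T<\infty$. We first prove the saddle point theorem and then derive the
robust optimization problem. The conventions and definitions are those of
\cite{CYH}, where the recursion is written for $\gamma=1$.

\begin{assumption}\label{ass:stages}
The state space is partitioned into stages $\cS_1=\{s_1\},\cS_2,\dots,\cS_T$.
Transitions lead from $\cS_t$ to $\cS_{t+1}$, and no reward is earned at stage
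$T$.
\end{assumption}

\begin{definition}
A strategy is \emph{distributionally robust} with respect to an ambiguity set
$\cG$ if it maximizes $\inf_{\PP\in\cG}w(\bm\pi,\PP,s_1)$ over $\bm\pi\in\HR$.
\end{definition}

For $v:\cS\to\R$, let $\bm q^v_s=\bm q^v_s(\bm x_s)\in\R^{\cA_s}$ be the vector
of one-stage payoffs,
\[
q^v_{s,a}\triangleq r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,v(s').
\]
It is linear in $\bm x_s$, and we also regard it as a function on $\cX$.

\begin{definition}\label{def:srobust}
The \emph{$\cS$-robust value} $v$ is zero on $\cS_T$ and is given on
$\cS_{T-1},\dots,\cS_1$ in turn by
\begin{equation}\label{eq:bellman}
v(s)=\max_{\bm\pi_s\in\cP(\cA_s)}\ \inf_{\PP\in\cG_s}
\E_\PP[\bm\pi_s^\top\bm q^v_s].
\end{equation}
The maximizers are the \emph{$\cS$-robust randomized actions} at $s$. A
strategy is \emph{$\cS$-robust} if it plays such an action after every history
that ends in a nonterminal state.
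\end{definition}

The maximum exists because an infimum of linear functions of $\bm\pi_s$ is
upper semicontinuous. What we need is one distribution in $\cG_s$ that holds
\emph{every} action down to $v(s)$. To find it, fix $s$ and a continuous map
$\bm q:\cX\to\R^{\cA_s}$, and set
\begin{equation}\label{eq:ell}
\ell(\bm y,\bm\lambda)\triangleq
\min_{\cX}\big(\bm y^\top\bm q+\bm\lambda^\top\bm f\big)
-\sup_{\bm c\in\cC}\bm\lambda^\top\bm c\ \in[-\infty,\infty).
\end{equation}
Bounding the minimum by an expectation and taking $\bm c=\E_\PP[\bm f]$, we get
\begin{equation}\label{eq:weak}
\ell(\bm y,\bm\lambda)\le\E_\PP[\bm y^\top\bm q]
\qquad\text{for all }\bm y,\ \bm\lambda\text{ and }\PP\in\cG_s.
\end{equation}
We use two facts about Euclidean space. The convex hull of a compact set is
compact \cite[Theorem~17.2]{Rockafellar}. If two nonempty convex sets are
disjoint, the first compact and the second closed, then the minimum of some
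linear function on the first exceeds its supremum on the second
\cite[Corollary~11.4.2]{Rockafellar}.

\begin{lemma}\label{lem:sep}
There is a finitely supported $\PP^*_s\in\cG_s$ such that
\[
\sup_{\bm\pi_s\in\cP(\cA_s),\,\bm\lambda}\ell(\bm\pi_s,\bm\lambda)
=\max_{\bm\pi_s\in\cP(\cA_s)}\ \inf_{\PP\in\cG_s}\E_\PP[\bm\pi_s^\top\bm q]
=\max_{a\in\cA_s}\E_{\PP^*_s}[q_a].
\]
\end{lemma}

\begin{proof}
Call the left-hand side $\rho$. By \eqref{eq:weak}, the three quantities are in
nondecreasing order for any $\PP_s^*\in\cG_s$. As
$\ell(\bm\pi_s,\bm 0)>-\infty$, the number $\rho$ is finite. It now suffices to
show that the sets
\[
\operatorname{conv}\{(\bm q(\bm x,n),\bm f(\bm x,n))\mid(\bm x,n)\in\cX\}
\qquad\text{and}\qquad
\{\bm z\mid\bm z\le\rho\bm e\}\times\cC
\]
meet. Indeed, the weights of a convex combination lying in the second set form
a distribution $\PP_s^*$ with $\E_{\PP_s^*}[\bm q]\le\rho\bm e$ and
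$\E_{\PP_s^*}[\bm f]\in\cC$.

Both sets are convex, the first is compact and the second is closed. If they
were disjoint, some $(\bm y,\bm\lambda)$ would satisfy
\[
\min_{\cX}\big(\bm y^\top\bm q+\bm\lambda^\top\bm f\big)
>\sup_{\bm z\le\rho\bm e}\bm y^\top\bm z+\sup_{\bm c\in\cC}\bm\lambda^\top\bm c.
\]
The right-hand side is then finite, so $\bm y\ge\bm 0$ and
$\ell(\bm y,\bm\lambda)>\rho\,\bm e^\top\bm y$. For $\bm y=\bm 0$ this
contradicts \eqref{eq:weak}. Otherwise we can scale $(\bm y,\bm\lambda)$ so
that $\bm e^\top\bm y=1$, and it contradicts the definition of $\rho$.
\end{proof}

We can now prove the main theorem, \cite[Theorem~3.4]{CYH}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:stages} hold. There is $\PP^*\in\cG_\cS$ such that
every $\cS$-robust strategy $\bm\pi^*$ has the following properties.
\begin{enumerate}
\item It is distributionally robust with respect to $\cG_\cS$.
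\item It forms a saddle point with $\PP^*$, whose value is $v(s_1)$:
\[
\max_{\bm\pi\in\HR}w(\bm\pi,\PP^*,s_1)=w(\bm\pi^*,\PP^*,s_1)
=\min_{\PP\in\cG_\cS}w(\bm\pi^*,\PP,s_1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We derive a recursion for the difference between performance and $\cS$-robust
value (Step~1) and then determine the sign of that difference (Step~2).

\emph{Step 1.} Fix $\bm\pi\in\HR$ and $\PP=\bigotimes_s\PP_s\in\cG_\cS$. For a
history $h$ ending at $s\in\cS_t$, let $u_h$ be the expected reward, discounted
to time $t$, that $\bm\pi$ collects when started from $h$. This is a function
of the parameters. It is zero if $t=T$, and otherwise
\[
u_h=\sum_a\pi_h(a)\Big(r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,u_{has'}\Big).
\]
Here $u_{has'}$ involves only parameters of stages after $t$, so under $\PP$ it
is independent of $\tilde p(s'|s,a)$. Put
$\Delta(h)\triangleq\E_\PP[u_h]-v(s)$. Taking expectations gives
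\begin{equation}\label{eq:recursion}
\Delta(h)=\underbrace{\E_{\PP_s}[\bm\pi_h^\top\bm q^v_s]-v(s)}_{\varepsilon(h)}
+\gamma\sum_{a,s'}\pi_h(a)\,\E_{\PP_s}[\tilde p(s'|s,a)]\,\Delta(has').
\end{equation}
The weights in the sum are nonnegative, and $\Delta=0$ at stage $T$. By
backward induction, $\Delta\ge0$ if $\varepsilon\ge0$ everywhere, and
$\Delta\le0$ if $\varepsilon\le0$ everywhere.

\emph{Step 2.} For each nonterminal $s$, Lemma~\ref{lem:sep} with
$\bm q=\bm q_s^v$ gives $\PP_s^*\in\cG_s$ with
$\E_{\PP_s^*}[\bm q_s^v]\le v(s)\bm e$. Choose any $\PP_s^*\in\cG_s$ at
terminal states and let $\PP^*=\bigotimes_s\PP_s^*$. If $\PP=\PP^*$, then
$\varepsilon\le0$ whatever $\bm\pi$ is. If $\bm\pi=\bm\pi^*$, then
$\varepsilon\ge0$ whatever $\PP$ is, by Definition~\ref{def:srobust}. Since
$\Delta(s_1)=w(\bm\pi,\PP,s_1)-v(s_1)$, Step~1 yields
\begin{equation}\label{eq:saddle}
w(\bm\pi,\PP^*,s_1)\le v(s_1)\le w(\bm\pi^*,\PP,s_1)
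\qquad\forall\bm\pi\in\HR,\ \PP\in\cG_\cS.
\end{equation}
Both inequalities are equalities at $(\bm\pi^*,\PP^*)$, which proves part~2.
Part~1 follows from
$\inf_\PP w(\bm\pi,\PP,s_1)\le w(\bm\pi,\PP^*,s_1)\le\inf_\PP w(\bm\pi^*,\PP,s_1)$.
\end{proof}

\begin{remark}
The proof uses only the form \eqref{eq:moment}, with $\cX$ compact, $\bm f$
continuous and $\cC$ closed and convex. It therefore allows nonconvex compact
supports $\cD_n$ and arbitrary continuous functions $\bm g_{jn}$.
\end{remark}

We turn to the computation of $\cS$-robust randomized actions. The robust
optimization problem of \cite[Theorem~3.5]{CYH} turns out to be the left-hand
side of Lemma~\ref{lem:sep}, written in coordinates. To know that its supremum
is attained, we need the following condition, which is
\cite[Assumption~2.1]{CYH}.

\begin{assumption}\label{ass:slater}
Consider the system, for $j\in[J]$ and $n\in[N]$,
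\begin{gather}
\sum_{n\in\cN_j}\bm\xi_n=\bm\phi_j,\qquad
\sum_{n\in\cN_j}\bm\zeta_{jn}\le\bm\psi_j,\label{eq:linear}\\
\bm\tau\in\cW,\qquad\bm\xi_n\in\tau_n\cD_n,\qquad
(\bm\phi_j,\bm\psi_j)\in\bar\tau_j\,\cU_j,\qquad
\bm\zeta_{jn}\ge\tau_n\bm g_{jn}(\bm\xi_n/\tau_n)\ \ (j\in\cJ_n),\label{eq:conic}
\end{gather}
where $\bar\tau_j=\sum_{n\in\cN_j}\tau_n$. With \eqref{eq:conic} written in
conic form, it satisfies Slater's condition: it has a solution in the relative
interior of the cones.
\end{assumption}

This condition enters only through the Lagrange multiplier theorem
\cite[Theorem~28.2]{Rockafellar}, in the following form. Suppose a conic system
satisfies Slater's condition and includes the linear constraints $A\bm z=\bm0$
and $B\bm z\le\bm0$. If $\bm c^\top\bm z\ge m$ for all its solutions, then there
are $\bm\beta$ and $\bm\kappa\ge\bm0$ such that
$\bm c^\top\bm z+\bm\beta^\top A\bm z+\bm\kappa^\top B\bm z\ge m$ for all
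$\bm z$ that satisfy the remaining constraints.

\begin{theorem}\label{thm:reform}
For $s\in\cS_t$ with $t<T$, consider the problem
\begin{equation}\label{eq:ro}
\begin{aligned}
\sup\quad&-\delta\\
\mathrm{s.t.}\quad
&\delta\ge\bm\alpha^\top\bm\omega
+\sum_{j\in[J]}(\bm\beta_j^\top\bm\mu_j+\bm\kappa_j^\top\bm\nu_j)
&&\forall(\bm\omega,\bm\mu,\bm\nu)\in\cV,\\
&\alpha_n+\sum_{j\in\cJ_n}\big(\bm\beta_j^\top\bm x
+\bm\kappa_j^\top\bm g_{jn}(\bm x)\big)\ge-\bm\pi_s^\top\bm q_s^v(\bm x)
&&\forall\bm x\in\cD_n,\ n\in[N],\\
&\bm\pi_s\in\cP(\cA_s),\quad\bm\kappa\ge\bm0,\quad
\delta,\bm\alpha,\bm\beta\text{ free}.
\end{aligned}
\end{equation}
\begin{enumerate}
\item Its value is $v(s)$, and in every optimal solution $\bm\pi_s$ is an
$\cS$-robust randomized action.
\item Under Assumption~\ref{ass:slater}, every $\cS$-robust randomized action
at $s$ is part of an optimal solution.
\end{enumerate}
\end{theorem}

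\begin{proof}
Let $\bm q=\bm q_s^v$ and $\bm\lambda=(\bm\alpha,\bm\beta,\bm\kappa)$. The first
constraint and $\bm\kappa\ge\bm0$ together say that the supremum in
\eqref{eq:ell} is at most $\delta$. The second constraint says that the minimum
in \eqref{eq:ell}, with $\bm y=\bm\pi_s$, is nonnegative. So every feasible
point has $-\delta\le\ell(\bm\pi_s,\bm\lambda)$. Conversely, let
$\ell(\bm\pi_s,\bm\lambda)$ be finite. Adding a constant to every $\alpha_n$
adds it to both the minimum and the supremum. We may thus make the minimum
zero, and then $\delta=-\ell(\bm\pi_s,\bm\lambda)$ is feasible. By
Lemma~\ref{lem:sep}, the value of \eqref{eq:ro} is $v(s)$. At an optimal
solution, \eqref{eq:weak} gives $v(s)=-\delta\le\E_\PP[\bm\pi_s^\top\bm q]$ for
all $\PP\in\cG_s$. This proves part~1.

For part~2, let $\bm\pi_s$ be $\cS$-robust. Given a solution of
\eqref{eq:linear}--\eqref{eq:conic}, the distribution with mass $\tau_n$ at
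$(\bm\xi_n/\tau_n,n)$ lies in $\cG_s$. As $\bm q$ is linear, it follows that
$\sum_n\bm\pi_s^\top\bm q(\bm\xi_n)\ge v(s)$. Hence there are $\bm\beta$ and
$\bm\kappa\ge\bm0$ such that \eqref{eq:conic} alone implies
\begin{equation}\label{eq:lagrange}
\sum_{n\in[N]}\Big(\bm\pi_s^\top\bm q(\bm\xi_n)
+\sum_{j\in\cJ_n}(\bm\beta_j^\top\bm\xi_n+\bm\kappa_j^\top\bm\zeta_{jn})\Big)
-\sum_{j\in[J]}(\bm\beta_j^\top\bm\phi_j+\bm\kappa_j^\top\bm\psi_j)\ge v(s).
\end{equation}
Let $\alpha_n$ be the least number that satisfies the second constraint of
\eqref{eq:ro}. By compactness, equality holds there at some $\bm x^n\in\cD_n$.
For $(\bm\omega,\bm\mu,\bm\nu)\in\cV$, the choice
\[
\bm\tau=\bm\omega,\qquad\bm\xi_n=\omega_n\bm x^n,\qquad
\bm\zeta_{jn}=\omega_n\bm g_{jn}(\bm x^n),\qquad
(\bm\phi,\bm\psi)=(\bm\mu,\bm\nu)
\]
satisfies \eqref{eq:conic} and makes the first sum in \eqref{eq:lagrange} equal
to $-\bm\alpha^\top\bm\omega$. So \eqref{eq:lagrange} becomes the first
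constraint of \eqref{eq:ro} with $\delta=-v(s)$. This feasible point is optimal
by part~1.
\end{proof}

\begin{remark}
Part~2 can fail without Assumption~\ref{ass:slater}. Take $T=2$, one action,
one scenario and a reward $r\in[0,2]$, with $g(r)=(r-1)^2$ and
$\cU=[0,2]\times\{0\}$; we omit the constant transition probability. Then
$v(s_1)=1$. For $\kappa\ge0$, however,
$\ell=1-|\beta|+\min_{|z|\le1}\big((1+\beta)z+\kappa z^2\big)$, which is always
less than $1$.
\end{remark}

\section{Infinite Horizon Case}\label{sec:infinite}

Let $T=\infty$ and $\gamma<1$. States may now be revisited, and period $t$ uses
its own draw $\tilde{\bm x}_{s,t}$ of the parameters. The non-stationary and
stationary models of \cite{CYH} have the respective ambiguity sets
\[
\bar\cG^\infty_\cS\triangleq
\Big\{\bigotimes_{s\in\cS,\,t\ge1}\PP_{s,t}\Bigm|\PP_{s,t}\in\cG_s\Big\},
\qquad
\bar\cG_\cS\triangleq
\Big\{\bigotimes_{s\in\cS,\,t\ge1}\PP_{s,t}\Bigm|\PP_{s,t}=\PP_s\in\cG_s\Big\}.
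\]

Replacing $v$ by $v'$ changes each component of $\bm q_s^v$, and hence the
right-hand side of \eqref{eq:bellman}, by at most $\gamma\|v-v'\|_\infty$. By
Banach's fixed point theorem, exactly one $v$ satisfies \eqref{eq:bellman} at
all states.

\begin{definition}
This solution $v$ is the \emph{$\cS$-robust value}. A strategy is
\emph{$\cS$-robust} if, after every history, it plays a maximizer in
\eqref{eq:bellman} for the current state.
\end{definition}

The next result contains \cite[Theorems~4.4 and~4.5]{CYH}.

\begin{theorem}
Every $\cS$-robust strategy $\bm\pi^*$ is distributionally robust with respect
to both $\bar\cG^\infty_\cS$ and $\bar\cG_\cS$. A single $\PP^*\in\bar\cG_\cS$
forms a saddle point with it in both models.
\end{theorem}

\begin{proof}
Fix $\bm\pi\in\HR$ and $\PP\in\bar\cG^\infty_\cS$, and define $u_h$ and
$\Delta(h)$ as before. Rewards are bounded and $\gamma<1$. So, for a history
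$h$ at time $t$, the function $u_h$ is a uniform limit of polynomials in the
parameters of periods $t,t+1,\dots$, and $\Delta$ is bounded over all
histories. Thus \eqref{eq:recursion} holds with $\PP_{s,t}$ in place of
$\PP_s$. Its weights $\pi_h(a)\,\E_{\PP_{s,t}}[\tilde p(s'|s,a)]$ sum to one.
If $\varepsilon\ge0$ everywhere, then $\inf\Delta\ge\gamma\inf\Delta$, so
$\Delta\ge0$. Likewise $\varepsilon\le0$ implies $\Delta\le0$.

Take $\PP_s^*$ from Lemma~\ref{lem:sep} with $\bm q=\bm q_s^v$, and let $\PP^*$
use $\PP_s^*$ in every period. Step~2 in the proof of Theorem~\ref{thm:main}
now gives \eqref{eq:saddle} for all $\PP\in\bar\cG^\infty_\cS$. Since
$\PP^*\in\bar\cG_\cS\subseteq\bar\cG^\infty_\cS$, the claims follow for both
models.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

At each state, the convex hull of the payoff and moment vectors meets the set
where the moments are admissible and no payoff exceeds the $\cS$-robust value.
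A common point gives a worst-case distribution, and the hyperplanes that might
have separated the two sets give the robust optimization problem. The recursion
\eqref{eq:recursion} carries this one-stage fact to all history dependent
strategies, for finite and infinite horizons alike. The proof of the saddle
point theorem applies unchanged to any nonempty ambiguity set that places a
closed convex constraint on finitely many continuous moments over a compact
support.

\end{document}
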